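# The complexity of lot sizing with storage losses and static production bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Single item lot sizing with time-independent production bounds is solvable in polynomial time when the storage is lossless. We study the case where a constant fraction $1-\alpha$ of the stock is lost in every period. Let $\rho$ be the ratio of the minimum to the maximum lot size. For linear and set-up costs of arbitrary sign, we prove a dichotomy at every point $(\alpha,\rho)\in(0,1)\times(0,1]$. If some nonzero power series with coefficients in $\{0,\pm\rho,\pm1\}$ vanishes at $\alpha$, the problem is $\mathcal{NP}$-hard in every neighbourhood of the point. Otherwise, it is polynomially solvable in some neighbourhood. With nonnegative costs and $\rho$ in the input, the problem is $\mathcal{NP}$-hard for every fixed rational $\alpha\in(0,1)$, however small the loss. Without a minimum lot size, as in the model of Florian and Klein, it is polynomial for $\alpha\le1/2$ and $\mathcal{NP}$-hard when $\alpha$ ranges over any open subinterval of $(1/2,1)$. The hard cases admit no extended formulation of polynomial size. The hardness results use binary encoding and leave one of the two parameters in the input.

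## 1 Introduction

In single item Lot Sizing (LS), a known demand must be met over a finite horizon at minimum production, set-up, and storage cost. The problem is $\mathcal{NP}$-hard when the production capacity changes over time. It is polynomially solvable when the capacity is *static*, that is, the same in every period, and it remains so under a static minimum lot size.

Motivated by heat production, Coniglio, Koster and Spiekermann (2018) study LS with a storage that conserves only a fraction $\alpha$ of its content from one period to the next. They reduce a robust version of the problem to the deterministic one, so that deterministic algorithms can be reused. However, the polynomial algorithms that they list for bounded production all assume $\alpha=1$. This leaves a basic question unanswered: is the problem still tractable when a machine with static bounds feeds a storage with a constant loss rate?

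We answer this question as follows. Let $\rho$ be the ratio of the minimum to the maximum lot size.

- **A dichotomy (Theorem 2).** For costs of arbitrary sign, there is an explicit closed set $\mathcal H\subset(0,1)\times(0,1]$ of pairs $(\alpha,\rho)$ such that the problem is $\mathcal{NP}$-hard in every neighbourhood of a point of $\mathcal H$, and polynomial on every compact set that avoids $\mathcal H$.
- **Any loss suffices (Theorem 3).** For every fixed rational $\alpha\in(0,1)$, the problem with $\rho$ in the input is $\mathcal{NP}$-hard, even with nonnegative costs. For $\alpha\ge1/3$, the border between easy and hard ratios is $\rho=\alpha/(1-\alpha)$.
- **A threshold at one half (Theorem 4).** For $\rho=0$, and for all-or-nothing production, the problem is polynomial for $\alpha\le1/2$. It is $\mathcal{NP}$-hard when $\alpha$ is an input confined to any open subinterval of $(1/2,1)$, even if the only costs are nonnegative set-up costs.

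The hard cases also have no compact linear description (Corollary 2). In the reductions, the entire combinatorial problem is carried by the demands and costs, while the two parameters depend only on its size.

Sect. 2 reviews related work, and Sect. 3 defines the problem and the set $\mathcal H$. The algorithm is given in Sect. 4 and the reduction in Sect. 5. Sect. 6 derives the classification. Sect. 7 covers formulations and uncertain demands, and Sect. 8 lists what remains open.

## 2 Previous work

### 2.1 LS without losses

Florian and Klein (1971) solve LS with a static capacity in polynomial time by decomposing a plan into regeneration intervals. Love (1973) uses such a decomposition for bounded storage, and Hellion et al. (2012) treat a static minimum lot size. Fink and Hurink (2020) give a greedy algorithm for an on/off heater with a buffer. Time-dependent capacities make LS $\mathcal{NP}$-hard (Florian et al. 1980; Bitran and Yanasse 1982). For a static capacity and unbounded storage, compact extended formulations are known (Pochet and Wolsey 2006). See Brahimi et al. (2017) for a survey.

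### 2.2 LS with losses

Hsu (2000) solves uncapacitated LS with deterioration in polynomial time. The closest hardness result that we know is due to Sargut and Işık (2017). It concerns a static capacity with backlogging and age-dependent deterioration rates, which are part of the input. Rates that may be chosen individually provide many free coefficients. A single rate provides only the geometric progression $1,\alpha,\alpha^2,\dots$, so the usual reductions from knapsack problems do not apply.

Several of our tools are classical. Expansions in noninteger bases go back to Rényi (1957), and the separation quantity of Sect. 4 is of the kind studied by Erdős and Komornik (1998). Zeros of power series with restricted coefficients describe overlaps of self-similar sets (Barnsley and Harrington 1985; Solomyak 1995). Storing a combinatorial structure in the digits of numbers is the idea of Karp (1972), which Pokutta and Van Vyve (2013) use to bound the extension complexity of knapsack polytopes. In our setting, only one such number is available.

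## 3 The problem: LS with a constant loss and static production bounds

### 3.1 The deterministic case

We use the notation of Coniglio et al. (2018). For $t=1,\dots,n$, let $q_t$, $u_t$, and $z_t$ be the production, storage, and set-up variables. We normalize the maximum lot size to 1, so that the minimum lot size is $\rho\in[0,1]$. The problem is

$$
\begin{aligned}
(\text{LS-DET})\quad \min\ & \sum_{t=1}^n\left(c^v_tq_t+c^c_tz_t+c^i_tu_t\right)\\
\text{s.t. }\ & \alpha u_{t-1}+q_t=u_t+d_t, && t=1,\dots,n,\\
& \underline U_t\le u_t\le\overline U_t, && t=1,\dots,n,\\
& \rho z_t\le q_t\le z_t,\quad z_t\in\{0,1\}, && t=1,\dots,n.
\end{aligned}
$$

All data are rational and encoded in binary. We assume $\alpha\in(0,1]$ and $u_0,d_t,\underline U_t\ge0$, and we allow $\overline U_t=\infty$. Costs may have either sign unless stated otherwise. A negative set-up cost amounts to a cost for being idle. We write $\mathrm{LS}(S)$ for the restriction to instances with $(\alpha,\rho)\in S$. The decision version is in $\mathcal{NP}$, since fixing $z$ leaves a linear program.

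Let $\beta=1/\alpha$. We call $\beta^tq_t$ the *weight* produced in period $t$ and define

$$P_t=\sum_{s\le t}\beta^sq_s .$$

The balance constraints give $\beta^tu_t=u_0+P_t-\sum_{s\le t}\beta^sd_s$. Hence the storage bounds take the form $\underline P_t\le P_t\le\overline P_t$. Up to a constant, the objective is

$$\sum_t\left(p_t\beta^tq_t+c^c_tz_t\right),\qquad p_t=\alpha^tc^v_t+\sum_{r\ge t}\alpha^rc^i_r .$$

An instance is *basic* if $u_0=0$ and, for all $t$, $\underline U_t=0$, $\overline U_t=\infty$, and $c^i_t=0$. In a basic instance, the demands can impose any finite list of *requirements* of the form $P_t\ge\theta$ with $\theta\geq 0$. Indeed, let $\Theta_t$ be the largest value required at a time not later than $t$, or 0 if there is none, and set $d_t=\alpha^t(\Theta_t-\Theta_{t-1})$. As $P_t$ is nondecreasing, the storage is nonnegative at all times if and only if all requirements hold.

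### 3.2 The critical set

Let $\Pi=(0,1)\times(0,1]$. Neighbourhoods of its points are taken relative to $\Pi$. We define

$$\mathcal H=\Big\{(\alpha,\rho)\in\Pi:\ \sum_{l\ge0}\varepsilon_l\alpha^l=0\ \text{ for some } \varepsilon_l\in\{0,\pm\rho,\pm1\}\text{ with }\varepsilon_0\ne0\Big\}.$$

Such an identity describes two different production histories that leave the same stock, where the histories differ only in which minimal and full lots are made.

Let $\mu(\alpha,\rho)$ be the minimum of $|\sum_l\varepsilon_l\alpha^l|$ over the same sequences. The sequences of symbols form a compact space, so $\mu$ is attained and continuous on $\Pi$. Its zero set is $\mathcal H$.

We need three elementary facts. They are proved in Appendix A, together with the next proposition.

- **(E1)** If $\alpha\ge1/2$, every $r\in[0,\alpha/(1-\alpha)]$ equals $\sum_{l\ge1}e_l\alpha^l$ for some $e_l\in\{0,1\}$.
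- **(E2)** If $\alpha\ge1/3$, the same holds for some $e_l\in\{0,\pm1\}$.
- **(E3)** A nonzero power series with coefficients in $\{0,\pm1\}$ has no zero in $(0,1/2)$. If it is a polynomial, it has no rational zero in $(0,1)$.

**Proposition 1** *The set $\mathcal H$ contains $(\alpha,\alpha)$ for every $\alpha\in(0,1)$. For $\alpha\ge1/3$, a point of $\Pi$ belongs to $\mathcal H$ if and only if $\rho\le\alpha/(1-\alpha)$. For $\alpha<1/5$, the set of $\rho$ with $(\alpha,\rho)\in\mathcal H$ has measure zero.*

## 4 An algorithm for separated parameters

Let $\delta=\delta_n(\alpha,\rho)$ be the smallest nonzero value of $|\sum_{l<n}\varepsilon_l\beta^l|$ with $\varepsilon_l\in\{0,\pm\rho,\pm1\}$. Even when $\delta$ is large, the stock can take exponentially many values. We therefore run a dynamic program on the breakpoints of the value function, of which there are few.

We first adapt the regeneration interval argument of Florian and Klein. Put $p_0=0$, and order the indices $0,\dots,n$ by letting $s\prec s'$ if $(p_s,s)$ is lexicographically smaller than $(p_{s'},s')$. For $f\in\{0,\dots,n\}$ and a period $s\ne f$, let $a^f_s=1$ if $s\prec f$, and $a^f_s=\rho$ otherwise.

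In a feasible plan, call time $t$ *tight* if $t=0$ or $P_t\in\{\underline P_t,\overline P_t\}$. Consecutive tight times $i<j$ delimit a *closed segment* $\{i+1,\dots,j\}$. The periods after the last tight time, if any, form the *open segment*.

**Lemma 1** *A feasible instance has an optimal plan with the following property. Each closed segment contains a period $f$ such that $q_s=a^f_sz_s$ for all its other periods $s$. In the open segment, $q_s=a^0_sz_s$ for all $s$.*

*Proof* Among the optimal plans, which form a compact set, choose one minimizing $\sum_tt\beta^tq_t$. Let $s\ne s'$ be set-up periods of the same segment with $q_s>\rho$ and $q_{s'}<1$. Moving a small weight from $s$ to $s'$ changes $P_t$ only at times that are not tight, and so preserves feasibility. By the choice of the plan, $s\prec s'$.

If a closed segment has a period with $q_s>\rho$, let $f$ be the $\prec$-largest such period. Set-up periods of the segment below $f$ in the order produce 1, and those above it produce $\rho$. If there is no such period, let $f$ be the $\prec$-smallest period of the segment.

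In the open segment, a lot with $q_s>\rho$ can be decreased on its own, which forces $p_s<0$. A lot with $z_s=1$ and $q_s<1$ can be increased on its own, which forces $p_s\ge0$. Hence $q_s=a^0_sz_s$. □

**Theorem 1** *LS-DET can be solved in time polynomial in the input size and in $\alpha/\delta$.*

*Proof* Consider an acyclic graph with a source $(0,0)$, a node $(t,x)$ for each finite bound $x\in\{\underline P_t,\overline P_t\}$, and a sink. An arc from $(i,x_0)$ to $(j,x_1)$, with $i<j$, represents the cheapest plan for periods $i+1,\dots,j$ that leads from $P_i=x_0$ to $P_j=x_1$, respects all bounds, and has the form in Lemma 1 for some $f\in\{i+1,\dots,j\}$. An arc from $(i,x_0)$ to the sink is defined likewise, with $j=n$, $f=0$, and a free final value. By Lemma 1, a shortest path gives an optimal plan. It remains to compute the cost of an arc for a given $f$.

Write $a_s=a^f_s$. The cost of the plan is $p_f(P_j-x_0)+\sum_s\gamma_sz_s$, where

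$$\gamma_s=c^c_s+(p_s-p_f)\beta^sa_s\quad(s\ne f),\qquad \gamma_f=c^c_f\quad(f\neq 0).$$

The first term is constant, because either $P_j$ is prescribed or $p_f=0$. At time $t$, the value $P_t$ lies in the interval $I_t=[x_0,\ x_0+\sum_{i<s\le t}\beta^s]$, whose length is at most $n\beta^t$.

For $x\in I_t$, let $V_t(x)$ be the minimum of $\sum_{t<s\le j}\gamma_sz_s$ over the feasible completions from $P_t=x$. The function $V_j$ is 0 at the admissible final values and $\infty$ elsewhere. Outside the bounds of time $t-1$, we have $V_{t-1}=\infty$. Inside them,

$$
V_{t-1}(x)=
\begin{cases}
\min\{V_t(x),\ \gamma_t+V_t(x+\beta^ta_t)\}, & t\ne f,\\[2pt]
\min\{V_t(x),\ \gamma_t+\min_{\rho\le q\le1}V_t(x+\beta^tq)\}, & t=f.
\end{cases}
$$

Let $\mathcal B_t$ be the set of points of $I_t$ of the form

$$\theta-\sum_{t<s\le r}\beta^sq_s, \tag{1}$$

where $t\le r\le j$, $\theta$ is a finite bound of time $r$, $q_s\in\{0,a_s\}$ for $s\ne f$, and $q_f\in\{0,\rho,1\}$.

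We claim that $V_t$ is constant on each component of $I_t\setminus\mathcal B_t$. This is clear for $t=j$. Let $x$ move within a component of $I_{t-1}\setminus\mathcal B_{t-1}$. It meets no bound of time $t-1$. For each value of $q_t$ allowed in (1), the point $x+\beta^tq_t$ stays in $I_t$ and avoids $\mathcal B_t$. For $t=f$, the window $[x+\beta^t\rho,\ x+\beta^t]$ therefore meets the same pieces of $V_t$ throughout. The claim follows by backward induction.

Now fix $r$, $\theta$, and $q_f$. Two distinct points (1) differ by at least $\beta^{t+1}\delta$, so at most $n\alpha/\delta+1$ of them lie in $I_t$. Consequently,

$$|\mathcal B_t|\le6(n+1)(n\alpha/\delta+1).$$

The set $\mathcal B_{t-1}$ is obtained from at most three translates of $\mathcal B_t$ and the bounds of time $t-1$. We store $V_t$ at the points of $\mathcal B_t$ and on the components of their complement. All numbers have polynomial size, so the recursion runs in the stated time. □

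**Corollary 1** *$\mathrm{LS}(S)$ is polynomially solvable for each of the following sets $S$:*

1. *a compact subset of $\Pi\setminus\mathcal H$;*
2. *the set of pairs in $\Pi$ with $\rho\ge\alpha/(1-\alpha)$;*
3. *the set of pairs with $\alpha\le1/2$ and $\rho\in\{0,1\}$.*

*Proof* Consider a polynomial of degree exactly $k$ with coefficients in $\{0,\pm\rho,\pm1\}$.

In case 1, its absolute value at $\beta$ is $\beta^k|\sum_l\varepsilon_{k-l}\alpha^l|\ge\mu(\alpha,\rho)$, and $\mu$ has a positive minimum on $S$.

In case 2, we have $1/(\beta-1)\le\rho$, so the absolute value is at least $\rho\beta^k-(\beta^k-1)/(\beta-1)\ge\rho\ge\alpha$.

In case 3, the coefficients are in $\{0,\pm1\}$, and the estimate of case 2 with $\rho=1$ applies. □

For $\alpha=1$, the sums in (1) take at most $(n+1)^2$ values once $r$, $\theta$, and $q_f$ are fixed. The same algorithm thus recovers the polynomial solvability of the lossless case.

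## 5 Encoding a graph in the storage

Suppose that two short production patterns leave exactly the same stock. After a tiny change of the parameters, one pattern falls short by precisely the remains of several lots made much earlier. If the total weight is prescribed, choosing this pattern forces all those earlier lots to be made. One binary decision is thereby copied to many distant periods. We place copies of different decisions next to each other, where a demand can require at least one of them.

### 5.1 Switches

A *switch* consists of two disjoint nonempty finite sets $A,B$ of nonnegative integers, called *lags*. Each lag is labelled *minimal* or *full*. Let $J=A\cup B$ and $k=\max J$, and fix a lag $l^*\in B$. The weight of lag $l$ is $\rho\alpha^l$ if it is minimal and $\alpha^l$ if it is full. We write $\omega(S)$ for the total weight of $S\subseteq J$.

The switch is *balanced* at $(\alpha_0,\rho_0)$ if, at this point, $\omega(A)=\omega(B)$ and no third subset of $J$ has this weight. In that case, by continuity, there are a constant $\eta>0$ and an integer $g\ge k+2$ such that, throughout a neighbourhood of $(\alpha_0,\rho_0)$,

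$$|\omega(S)-\omega(A)|\ge\eta\quad(S\subseteq J,\ S\ne A,B),\qquad \eta\le\min\{\alpha,1-\alpha\},\qquad \frac{\alpha^g}{1-\alpha}\le\frac\eta4 . \tag{2}$$

We divide time into *slots*, where slot $m$ consists of the periods $g(m-1)+1,\dots,gm$. By (2), the total weight that can be produced before slot $m$ is at most

$$\sum_{t\le g(m-1)}\beta^t\le\frac{\alpha^g}{1-\alpha}\,\beta^{gm}\le\frac\eta4\,\beta^{gm}. \tag{3}$$

### 5.2 The instance

Let $G$ be a graph on $\{1,\dots,N\}$, with $N\ge2$. The horizon is $n=g(2N^2+N)$. Vertex $v$ owns the following periods.

- Its *head* consists of the periods $h_v-l$ for $l\in J$, where $h_v=g(2N^2+v)$. They inherit the labels of their lags.
- Its *tails* are the periods $g(2Nj+v)$ and $g(2Nj+v-j)-1$, for $j=1,\dots,N-1$. They are labelled full.

No period is owned twice. Indeed, the two kinds of tails differ modulo $g$, each of the numbers $2Nj+v$ and $(2N-1)j+v$ determines $(j,v)$, and all tails precede slot $2N^2$. Periods without an owner are *blocked*.

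The layout has two properties. First, for $v+j\le N$, the only owned periods in slot $2Nj+v$ are a tail of $v+j$ and a tail of $v$, in its last two positions. Second, the tails of $v$ are the periods $h_v-l$, where $l$ ranges over a set that does not depend on $v$:

$$\mathcal L=\{2gN(N-j),\ \ 2gN(N-j)+gj+1\ :\ j=1,\dots,N-1\}.$$

Define

$$\tau=\sum_{l\in\mathcal L}\alpha^l,\qquad \sigma=\omega(B)+\tau-\omega(A),\qquad W=\omega(A)\sum_v\beta^{h_v}.$$

Note that $0<\tau\le\alpha^{2gN}/(1-\alpha)$, which tends to 0 as $N$ grows.

We consider the basic instance with the requirements

$$P_n\ge W,\qquad P_{gm}\ge\beta^{gm-1}\ \text{ for every edge }\{v,v+j\}\text{ of }G,\text{ where } m=2Nj+v. \tag{4}$$

A plan is *pure* if $z_t=0$ in blocked periods, $q_t=\rho z_t$ in minimal periods, and $q_t=z_t$ in full periods. For a vertex set $X$, the *regular plan* of $X$ is the following pure plan. Each $v\in X$ produces at the lags of $B$ and in all its tails. Each $v\notin X$ produces only at the lags of $A$. In this plan, $z_{h_v-l^*}=1$ exactly for $v\in X$, and

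$$P_n=W+\sigma\sum_{v\in X}\beta^{h_v}. \tag{5}$$

**Lemma 2** *Assume (2) and*

$$0\le\sigma\sum_v\beta^{h_v}\le\frac1{4N}. \tag{6}$$

*Then the regular plan of $X$ is feasible if and only if $X$ is a vertex cover of $G$. Every feasible pure plan that is not regular has $P_n\ge W+1$.*

*Proof* By (5) and (6), regular plans satisfy $P_n\ge W$. Consider an edge and its slot $m$. If an endpoint is in $X$, the slot alone supplies a weight of at least $\beta^{gm-1}$. Otherwise the slot is empty, and (3) gives $P_{gm}\le\eta\beta^{gm}/4<\beta^{gm-1}$. This proves the first claim.

Now take a feasible pure plan that is not regular. Let $X$ be the set of vertices whose heads produce at exactly the lags of $B$. Let $m$ be the last slot in which the plan differs from the regular plan of $X$.

If slot $m$ contains a head, the given plan uses a set $S\ne A,B$ there, while the regular plan uses $A$. The two weights in the slot then differ by at least $\eta\beta^{gm}$. Otherwise, the slot contains at most two owned periods, of weights $\beta^{gm}$ and $\alpha\beta^{gm}$. The difference is then at least $\min\{\alpha,1-\alpha\}\beta^{gm}\ge\eta\beta^{gm}$.

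By (3), the earlier slots compensate for at most $\eta\beta^{gm}/4$. The two values of $P_n$ therefore differ by at least

$$\tfrac34\eta\beta^{gm}\ge\tfrac34\eta\beta^g\ge3,$$

where the last step uses (2). The regular plan has $W\le P_n\le W+1/(4N)$, and the given plan has $P_n\ge W$. Hence the given plan has $P_n\ge W+1$. □

### 5.3 The reduction for a fixed conservation factor

Call a switch *simple* if $0\in A$, lag 0 is its only minimal lag, and

$$\omega(J\setminus\{0,l^*\})<\omega(B). \tag{7}$$

**Proposition 2** *Let $\alpha\in(0,1)$ be rational, and let a switch be balanced at $(\alpha,\rho_0)$ with $0<\rho_0<1$. For every open interval $I\subseteq(0,1)$ containing $\rho_0$, $\mathrm{LS}(\{\alpha\}\times I)$ is $\mathcal{NP}$-hard on basic instances. If the switch is simple, this holds with nonnegative costs.*

*Proof* We reduce from minimum vertex cover (Karp 1972). By adding isolated vertices, we may assume that $N$ exceeds any given constant.

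Write $\omega(A)-\omega(B)=F(\alpha)+\rho R(\alpha)$. Here $F$ and $R$ are polynomials with coefficients in $\{0,\pm1\}$, not both zero. If $R(\alpha)=0$, balance would give $F(\alpha)=0$ as well, contradicting (E3). Thus $\rho_0=-F(\alpha)/R(\alpha)$ is rational. Set

$$\rho=\rho_0+\tau/R(\alpha).$$

This number has polynomial size and gives $\sigma=0$. For large $N$, it lies in $I$ and satisfies (2).

Let $Z$ be the sum of $z_t$ over the blocked periods, and define

$$\varphi=Z+\sum_{t\text{ full}}(z_t-q_t)+\sum_{t\text{ minimal}}(q_t-\rho z_t)+(P_n-W). \tag{8}$$

Each term is nonnegative on feasible plans. Thus $\varphi=0$ exactly for the pure plans with $P_n=W$. By (5) and Lemma 2, these are the regular plans of the vertex covers.

For fixed $z$, the feasible plans form a rational polytope whose vertices have polynomial size. Hence we can compute a polynomially bounded integer $\pi$ such that, at each of these vertices, $\varphi=0$ or $\varphi\ge2^{-\pi}$. We take the objective

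$$(N+1)2^\pi\varphi+\sum_vz_{h_v-l^*}. \tag{9}$$

Its minimum is attained at one of these vertices. Vertices with $\varphi>0$ cost more than $N$, while the regular plan of a cover $X$ costs $|X|$. The minimum is therefore the vertex cover number of $G$. Up to an additive constant, (9) is a sum of production and set-up costs, which proves the first claim.

The coefficients of the variables $q_t$ in (8) are nonnegative, since $\beta^t\ge1$. The only negative coefficients are those of $z_t$ in minimal periods. For a simple switch, these are the periods $h_v$, and we remove the negative coefficients as follows.

Choose $\eta$ in (2) no larger than the difference between the two sides of (7), neither of which depends on $\rho$. Add the requirements $P_{h_v}\ge\beta^{h_v}\omega(B)$. All regular plans satisfy them, since $\omega(A)=\omega(B)+\tau$, so Lemma 2 still holds. If $Z=z_{h_v}=z_{h_v-l^*}=0$, then (3) gives

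$$P_{h_v}\le\beta^{h_v}\big(\omega(J\setminus\{0,l^*\})+\eta/4\big)<\beta^{h_v}\omega(B),$$

which is infeasible. Every feasible plan therefore satisfies

$$\psi_v:=q_{h_v}+\rho z_{h_v-l^*}+Z-\rho\ge0 .$$

Regular plans have $\psi_v=0$. Conversely, $Z=\psi_v=0$ implies $q_{h_v}\in\{0,\rho\}$, and hence $q_{h_v}=\rho z_{h_v}$. Replacing the sum over minimal periods in (8) by $\sum_v\psi_v$ thus preserves both the nonnegativity of $\varphi$ and its zero set. All cost coefficients are now nonnegative. □

## 6 The complexity classification

### 6.1 The case of a positive minimum lot size

It remains to find balanced switches.

**Lemma 3**

1. *Let $\alpha\in(0,1)$ be rational. A simple switch is balanced at $(\alpha,\alpha)$. If $\alpha\ge1/3$, the values $\rho_0$ for which a simple switch is balanced at $(\alpha,\rho_0)$ are dense in $(0,\min\{1,\alpha/(1-\alpha)\})$.*
2. *Every neighbourhood of a point $(\alpha,\rho)\in\mathcal H$ contains a point $(\alpha',\rho_0)$ at which some switch is balanced, with $\alpha'$ rational and $0<\rho_0<1$. If $\alpha$ is rational, we can take $\alpha'=\alpha$.*

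*Proof* For part 1, suppose that $\rho_0=\sum_{l=1}^ke_l\alpha^l\in(0,1)$ with $e_l\in\{0,\pm1\}$. Put

$$A=\{0\}\cup\{l:e_l=-1\},\qquad B=\{l:e_l=1\},$$

and let lag 0 be the only minimal lag. Then $\omega(A)=\omega(B)$. Suppose that a third set $S$ has the same weight. One of the nonempty sets $S\triangle A$ and $S\triangle B$ does not contain 0. It supports a polynomial with coefficients $\pm1$ that vanishes at $\alpha$, contradicting (E3). So the switch is balanced.

If no $e_l$ is negative, (7) holds for any $l^*\in B$. If $\alpha<1/2$, let $l^*$ be the smallest positive lag. Then $\alpha^{l^*}$ exceeds the sum of all higher powers of $\alpha$, so $l^*\in B$ and (7) holds again. Part 1 follows by taking $\rho_0=\alpha$, and by truncating the expansions (E1) for $\alpha\ge1/2$ and (E2) for $1/3\le\alpha<1/2$.

For $\alpha\ge1/2$, part 2 follows from part 1. Let $\alpha<1/2$. Write the vanishing series as $F(\alpha)+\rho R(\alpha)$, where $F$ and $R$ have coefficients in $\{0,\pm1\}$ and disjoint supports, and are not both zero. By (E3), $R(\alpha)\ne0$ and $\rho\ne1$. Let $F_k$ and $R_k$ be their truncations at degree $k$. Then

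$$\rho_0=-F_k(\alpha')/R_k(\alpha')$$

tends to $\rho$ as $k\to\infty$ and $\alpha'\to\alpha$. We thus find a point $(\alpha',\rho_0)$ of the required kind at which a nonzero polynomial with coefficients in $\{0,\pm\rho_0,\pm1\}$ vanishes.

Choose such a polynomial with as few terms as possible. Let $A$ and $B$ be the degrees of its positive and negative terms, labelled according to their coefficients. A third set $S$ with $\omega(S)=\omega(A)$ would give a vanishing polynomial supported on $S\triangle A$, a nonempty proper subset of $J$. This contradicts minimality, so the switch is balanced. □

**Theorem 2** *Allow costs of either sign, and let $(\alpha,\rho)\in\Pi$.*

1. *If $(\alpha,\rho)\notin\mathcal H$, then $\mathrm{LS}(S)$ is polynomially solvable for some neighbourhood $S$ of the point. The same holds for every compact $S\subseteq\Pi\setminus\mathcal H$.*
2. *If $(\alpha,\rho)\in\mathcal H$, then $\mathrm{LS}(S)$ is $\mathcal{NP}$-hard for every neighbourhood $S$ of the point, even on basic instances. If $\alpha$ is rational, this remains true with the conservation factor fixed at $\alpha$.*

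*Proof* Part 1 follows from Corollary 1, since $\mathcal H$ is closed in $\Pi$. Part 2 follows from Lemma 3(2) and Proposition 2. □

Simple switches give the corresponding statement for nonnegative costs.

**Theorem 3** *Fix a rational $\alpha\in(0,1)$. With $\rho$ in the input, LS-DET is $\mathcal{NP}$-hard on basic instances with nonnegative costs. If $\alpha\ge1/3$, this holds with $\rho$ confined to any nonempty open subinterval of $(0,\min\{1,\alpha/(1-\alpha)\})$. For $\rho\ge\alpha/(1-\alpha)$, the problem is polynomially solvable.*

*Proof* Combine Lemma 3(1) with Proposition 2, and use Corollary 1(2). □

For instance, with a loss of exactly one percent per period, the problem is hard on every open interval of minimum lot sizes. The threshold has a direct meaning: $\alpha/(1-\alpha)$ is the supremum of the stock that earlier production can carry into a period.

### 6.2 The model of Florian and Klein

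If $\rho=0$, there is no minimum lot size to perturb. We use the digits of $\alpha$ instead. Exact balance is then impossible for rational $\alpha$, which is the reason for the tolerance in (6).

**Theorem 4** *Fix a rational $\rho\in[0,1]$ and a nonempty open interval $I\subseteq(1/2,1)$. Then $\mathrm{LS}(I\times\{\rho\})$ is $\mathcal{NP}$-hard on basic instances whose only costs are nonnegative set-up costs. For $\rho\in\{0,1\}$, the problem is polynomially solvable when $\alpha\le1/2$ or $\alpha=1$.*

*Proof* The polynomial cases were established in Sect. 4.

Pick $\alpha_1<\alpha_2$ in $I$. By (E1), $1=\sum_{l\ge1}e_l\alpha_1^l$ with $e_l\in\{0,1\}$. Let $F(x)=\sum_{l\in B}x^l$ be a truncation of this series. If it is long enough, then

$$F(\alpha_1)\le1<(\alpha_2/\alpha_1)F(\alpha_1)\le F(\alpha_2).$$

Hence $F(\alpha_0)=1$ for some $\alpha_0\in I$. Take $A=\{0\}$ and label all lags full. This switch is balanced at $\alpha_0$, because proper supersets of $A$ are heavier than $A$, and proper subsets of $B$ are lighter than $B$.

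Fix rationals $\alpha^-<\alpha_0<\alpha^+$ in $I$ such that (2) holds on $[\alpha^-,\alpha^+]$. As a function of $\alpha$,

$$\sigma(\alpha)=F(\alpha)+\sum_{l\in\mathcal L}\alpha^l-1$$

is increasing and $n^2$-Lipschitz on $[0,1]$. For large $N$, we have $\sigma(\alpha^-)<0<\sigma(\alpha^+)$. In polynomial time, bisection finds a rational $\alpha\in[\alpha^-,\alpha^+]$ with

$$0\le\sigma(\alpha)\le\frac{2^{-n}}{4N^2}. \tag{10}$$

Since $\beta<2$, this implies (6).

Give each owned period the set-up cost $2N\beta^t$, and add 1 in the periods $h_v-l^*$. Give each blocked period the set-up cost $2N(W+1)$. All other costs are zero. Raising every lot to 1 preserves feasibility and cost, so we may assume $q=z$.

A plan that uses a blocked period costs at least $2NW+2N$. By Lemma 2, so does a feasible pure plan that is not regular. By (5) and (6), the regular plan of a cover $X$ costs between $2NW+|X|$ and $2NW+|X|+1/2$. The optimal value therefore determines the vertex cover number of $G$. □

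## 7 Consequences for formulations and for robust LS

### 7.1 Extended formulations

The *extension complexity* of a polytope is the least number of inequalities in a linear description of it that may use additional variables. It does not increase when passing to a face or an affine image. Göös et al. (2018) construct a family of $N$-vertex graphs whose stable set polytopes have extension complexity $2^{\Omega(N/\log N)}$. The same holds for their vertex cover polytopes, which are affinely equivalent.

The next result does not rely on any complexity assumption.

**Corollary 2** *In each hard case of Theorems 2–4, there are, for infinitely many $n$, instances whose convex hull of feasible plans has extension complexity $2^{\Omega(\sqrt n/\log n)}$.*

*Proof* In Proposition 2, the equation $\varphi=0$ defines a face whose vertices are the regular plans of the vertex covers.

In Theorem 4, the feasible pure plans span a face. By (5), (6), and Lemma 2, the function

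$$P_n-W-\sigma\sum_v\beta^{h_v}z_{h_v-l^*}$$

is zero at the regular ones and positive at the others. So the regular plans of the covers again span a face.

In both cases, the projection of this face on the variables $z_{h_v-l^*}$ is the vertex cover polytope of $G$. Since $n=\Theta(N^2)$, the result of Göös et al. gives the bound. □

Thus the compact formulations for a static capacity have no counterpart covering all conservation factors in an open subinterval of $(1/2,1)$.

### 7.2 Uncertain demands

In the robust problem LS-2RO$_u$ of Coniglio et al. (2018), production and set-ups are fixed in advance, and the storage adapts to a demand vector from an uncertainty set $D$. Their Theorem 1 and Corollary 1 reduce this problem to LS-DET by changing only the demands and the storage upper bounds. The reduction is polynomial whenever linear functions can be optimized over $D$ in polynomial time.

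**Corollary 3** *The hardness statements of Theorems 2–4 hold for LS-2RO$_u$. The polynomial statements hold as well, provided that linear functions can be optimized over $D$ in polynomial time.*

*Proof* For $|D|=1$, the robust problem is LS-DET. Conversely, the reduction leaves $\alpha$ and $\rho$ unchanged, and Theorem 1 allows arbitrary time-dependent storage bounds. □

The hardness statements also hold for their models with adjustable production, with or without affine rules, since these too coincide with LS-DET for $|D|=1$.

## 8 Concluding remarks

The tractability of LS with static production bounds does not survive a constant storage loss. With a minimum lot size in the input, every fixed rational loss rate strictly between 0 and 1 makes the problem hard. Without one, it is hard on every open interval of loss rates below one half.

Three limitations should be noted.

1. Our reductions use numbers with polynomially many bits and a storage without an upper bound. We do not prove strong $\mathcal{NP}$-hardness, or hardness for small storage capacities.
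2. For $\alpha<1/3$, the full dichotomy is proved only when negative set-up costs are allowed.
3. The dichotomy concerns neighbourhoods, and it cannot be made pointwise unless $\mathcal P=\mathcal{NP}$. Indeed, if $1/\alpha$ is an integer and $\rho=r/s$ with integers $r,s$, then $\delta\ge1/s$. Theorem 1 therefore solves some individual points of $\mathcal H$ in polynomial time. In general, the complexity with both parameters fixed in $\mathcal H$ remains open, as does the case $\rho=0$, $\alpha=2/3$.

## Appendix A: Proofs for Sect. 3.2

Let $C=\alpha/(1-\alpha)$.

For $\alpha\ge1/2$, we have $C\ge1$, so $[0,C]$ is covered by its images under the maps $x\mapsto\alpha(x+e)$ with $e\in\{0,1\}$. Iterating gives (E1). For $\alpha\ge1/3$, we have $C\ge1/2$, so $[-C,C]$ is covered by its images with $e\in\{0,\pm1\}$. This gives (E2).

For $\alpha<1/2$, we have $C<1$, so the first nonzero term of a series with coefficients in $\{0,\pm1\}$ dominates the rest. Together with the rational root theorem, this proves (E3).

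We turn to Proposition 1. The polynomial $\rho-x$ shows that $(\alpha,\alpha)\in\mathcal H$. If $\rho>C$, the constant term of any admissible series dominates the rest, so $(\alpha,\rho)\notin\mathcal H$. If $\alpha\ge1/3$ and $\rho\le C$, then (E2) gives the identity $\rho-\sum_{l\geq 1}e_l\alpha^l=0$.

Finally, let $\alpha<1/5$, so that $C<1/4$. The constant term of a vanishing series must be $\pm\rho$. Up to sign, the series is therefore $F(\alpha)+\rho R(\alpha)$, with $R(\alpha)\ge3/4$ and $|F(\alpha)|\le1/4$. Its first $k$ symbols determine $\rho=-F(\alpha)/R(\alpha)$ up to an error $O(\alpha^k)$. There are at most $5^k$ choices for these symbols. The set of such $\rho$ thus has measure $O((5\alpha)^k)$ for every $k$, and hence measure zero. □
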